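# A QUASI-NEWTON METHOD FOR A CLASS OF NONSMOOTH EQUATIONS WITH NONISOLATED SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A derivative-free method based on Broyden's update is given for the equation $x-P_X[x-f(x)]=0$, where $X\subseteq R^n$ is a box. We assume that, near a solution, $f'$ is Hölder continuous with a known exponent $p$ and an error bound holds with some exponent $q>1/(1+p)$. Nonsingularity, local uniqueness, strict complementarity, and monotonicity are not assumed. From every sufficiently close starting point, the method restarts $O(n)$ times at most and then either terminates or converges $Q$-superlinearly to a solution, with $R$-order at least $(1+p)^{1/(2n)}$. Between restarts, a step costs one evaluation of $f$ and one linear equation. A restart may require an enumeration over the degenerate indices, but none occurs near an isolated solution. For $q=1/(1+p)$, no deterministic method is locally superlinearly convergent on all such problems.

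**Key words.** nonsmooth equations, quasi-Newton method, error bound, nonisolated solutions, $Q$-superlinear convergence

**AMS subject classifications.** 90C33, 90C53, 65H10

## 1. Introduction.

Complementarity problems and Karush–Kuhn–Tucker (KKT) systems are instances of

$$F(x)=x-P_X[x-f(x)]=0, \tag{1.1}$$

where $f:R^n\to R^n$ and $P_X$ is the projection onto a box $X$. Sun and Han [20, Corollary 4.1] applied Broyden's update [1] to the smooth part $f$ and obtained a locally $Q$-superlinearly convergent method with one linear equation per step. They assume that $f'$ is Lipschitz continuous, that the first matrix is close to $f'(x^*)$, and that every matrix in the componentwise generalized Jacobian $\partial_bF(x^*)$ is nonsingular. The last condition forces the solution $x^*$ to be isolated. Nonsingularity is also required in the extensions to polyhedral sets [10] and Banach spaces [15], and in the explicit rates for smooth equations [8, 14].

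For nonisolated solutions, nonsingularity is usually replaced by an error bound $\operatorname{dist}(x,S)\le\kappa\|F(x)\|^q$, where $S$ is the solution set. With exact derivatives, the LP-Newton method [5] converges quadratically if a bound with $q=1$ holds for each smooth branch [7]. Regularized proximal Newton methods converge superlinearly for $q>1/2$ on convex problems [17]. Lee and Wright [13] reach $q>1/(1+p)$ for generalized equations with $p$-Hölder Jacobian. They need positive semidefinite matrices that approximate the Jacobian at a prescribed rate, and they show that the Dennis–Moré condition is then not enough. This is an obstacle for secant updates. The closest quasi-Newton results known to us work with $q=1$. Martínez and Fernández [16] give a secant LP-Newton method, with an optimization subproblem in each step. Themelis and Patrinos [21] treat nonexpansive maps, assuming differentiability at the limit and boundedness of the inverse Broyden matrices.

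The purpose of this paper is to obtain the conclusion of Sun and Han, for a modified method, with their nonsingularity condition replaced by an error bound of exponent $q>1/(1+p)$. The method guesses a square smooth subsystem of (1.1), applies Broyden's method to it, and restarts if the residual shows that the guess was wrong. The central point is that only a bounded number of guesses can be wrong.

If $f'$ is $p$-Hölder continuous and this error bound holds near $x^*$, then from starting points near $x^*$ the method has the following properties:

(i) It restarts at most $n+m|\beta|$ times, where $\beta$ is the set of degenerate indices and $m$ depends only on $p$ and $q$. It never restarts if $x^*$ is isolated.

(ii) Unless it terminates, it converges $Q$-superlinearly with $R$-order at least $(1+p)^{1/(2d)}$, where $d\le n$ is the size of the last subsystem. This bound does not deteriorate with $q$.

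(iii) Between restarts, a step needs one value of $f$ and $O(d^2+n)$ operations. The method uses $p$, but not $q$, $\kappa$, or any derivative.

The price is that a restart needs difference Jacobians and, for nonmonotone $f$, up to $3^{|\beta|}$ linear equations.

Several ingredients are borrowed. Thresholds for identifying active indices come from [6] and were used for complementarity problems in [3, 4]. Truncation to the numerical rank is used for nonisolated zeros in [23]. The restart is of Levenberg–Marquardt type and is estimated as in [22]. The analysis of a single Broyden run adapts [2, 8].

Section 2 contains preliminaries, and section 3 states the method. The main theorem is proved in section 4. Section 5 treats implementation and globalization, and section 6 covers related problems. Section 7 gives an example and shows that the condition on $q$ cannot be relaxed.

## 2. Preliminaries.

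Let $f$ be continuous and $X=\{x\mid l\le x\le u\}$, where $-\infty\le l_i<u_i\le\infty$ (fixed variables can be eliminated). Then

$$F_i(x)=\max\{x_i-u_i,\ \min\{f_i(x),\,x_i-l_i\}\}. \tag{2.1}$$

Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Fix $x^*\in S$ and a ball $\Omega$ centered at $x^*$. Our assumptions are the following.

**(A1)** $f$ is differentiable on $\Omega$, and $\|f'(x)-f'(y)\|\le H\|x-y\|^p$ there, with $0<p\le1$.

**(A2)** $\operatorname{dist}(x,S)\le\kappa\|F(x)\|^q$ on $\Omega$, with $1/(1+p)<q\le 1$.

They are in force throughout sections 2–4. The degenerate indices are
$$\beta=\{i\mid x_i^*\in\{l_i,u_i\},\ f_i(x^*)=0\}.$$
Put $c=p/(1+p)$, $\nu=(1+q+c)/2$, and $a=\nu/(1+p)$. Then

$$1<\nu<q+c<q(1+p),\qquad 1-c<a<q. \tag{2.2}$$

For $0<r<1$ define

$$\tau(r)=r^c,\qquad R(r)=\frac{r^{1-c}}{|\ln r|},\qquad \lambda(r)=|\ln r|^{-p}.$$

We omit the argument when it is clear. The function $R$ is increasing, and as $r\to0$,

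$$R^p=\lambda\tau,\qquad \tau R=\frac r{|\ln r|},\qquad r^a=o(R),\qquad R=o(\tau),\qquad \lambda\to0. \tag{2.3}$$

The letter $C$ denotes positive constants that depend only on the problem and the data in (A1) and (A2). A point is *near* $x^*$ if it lies in a fixed ball about $x^*$, small enough for the finitely many requirements made below. Since $F$ is Lipschitz on $\Omega$, such points have small residuals.

For $z$ with $r=\|F(z)\|\in(0,1)$, let $D(z)$ be the forward difference Jacobian of $f$ with step $r$. Near $x^*$,

$$\|D(z)-f'(z)\|\le\sqrt n\,Hr^p. \tag{2.4}$$

With $\tau=\tau(r)$, define

$$\begin{aligned}
L&=\{i\mid z_i-l_i\le\tau\}, & U&=\{i\notin L\mid u_i-z_i\le\tau\},\\
N&=\{1,\dots,n\}\setminus(L\cup U), & Z&=\{i\mid |f_i(z)|\le\tau\}.
\end{aligned} \tag{2.5}$$

We say that $x$ is *on the face* if $x_L=l_L$ and $x_U=u_U$.

**LEMMA 2.1.** *If $z\notin S$ is near $x^*$, $x$ is on the face, and $\|x-z\|\le2R$, then $\|F(x)\|\le\|f_Z(x)\|$.*

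*Proof.* Since $2R<\tau$, we have $x\in X$. Hence $|F_i(x)|\le|f_i(x)|$ for every $i$, and it remains to show that $F_i(x)=0$ for $i\notin Z$.

Suppose $f_i(z)>\tau$. As $F_i(z)\le r<\tau$, (2.1) gives $z_i-l_i\le r$, so $i\in L$. Also $f_i(x)\ge\tau-CR>0$. Thus $F_i(x)=0$. If $f_i(z)<-\tau$, we get $u_i-z_i\le r$ in the same way. Then $i\in U$, because $u_i-l_i>2\tau$, and again $F_i(x)=0$. □

Let $A$ have rows indexed by $Z$ and columns indexed by $N$. *Elimination with threshold $\tau$* means Gaussian elimination with complete pivoting, stopped when no remaining entry exceeds $\tau$ in modulus. Denote the pivot rows by $W$ and the pivot columns by $B$. Put $d=|W|=|B|$, $V=Z\setminus W$, and $T=N\setminus B$. For a matrix $J$ of the same size, let

$$\Sigma(J)=J_{VT}-J_{VB}J_{WB}^{-1}J_{WT}.$$

Write $\sigma_i(J)$ for the $i$th largest singular value, with $\sigma_0=\infty$ and $\sigma_i=0$ beyond the size of $J$. Empty vectors and matrices have norm zero.

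**LEMMA 2.2.** *There are $\varepsilon_n>0$ and $C$, depending only on $n$, such that $\|J-A\|\le\varepsilon_n\tau$ implies*

$$\|J_{WB}^{-1}\|\le C/\tau,\qquad \|J_{VB}J_{WB}^{-1}\|\le C,\qquad\|J_{WB}^{-1}J_{WT}\|\le C, \tag{2.6}$$

$$\sigma_d(J)\ge\tau/C,\qquad \|\Sigma(J)\|/C\le\sigma_{d+1}(J)\le\|\Sigma(J)\|\le C\tau. \tag{2.7}$$

*Proof.* After permutations, the elimination gives

$$A=\begin{pmatrix}\mathcal L_1\\ \mathcal L_2\end{pmatrix}\Lambda\begin{pmatrix}\mathcal U_1&\mathcal U_2\end{pmatrix}+\begin{pmatrix}0&0\\0&\Sigma(A)\end{pmatrix}.$$

Here $\mathcal L_1,\mathcal U_1$ are unit triangular, the entries of all $\mathcal L_i,\mathcal U_i$ have modulus at most one, and $\Lambda$ is the diagonal matrix of pivots. This proves (2.6) for $J=A$. The stopping rule gives $\|\Sigma(A)\|\le n\tau$.

For $J=A+E$ with $\varepsilon_n$ small, the first bound in (2.6) persists by the Banach lemma. The second follows from
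$$J_{VB}J_{WB}^{-1}=A_{VB}A_{WB}^{-1}(I-E_{WB}J_{WB}^{-1})+E_{VB}J_{WB}^{-1},$$
and the third is symmetric. Next,

$$\Sigma(J)=\Sigma(A)+\begin{pmatrix}-J_{VB}J_{WB}^{-1}&I\end{pmatrix}E\begin{pmatrix}-A_{WB}^{-1}A_{WT}\\ I\end{pmatrix},$$

so $\|\Sigma(J)\|\le C\tau$.

We have $\sigma_d(J)\ge\sigma_d(J_{WB})\ge\tau/C$. Since $J-\operatorname{diag}(0,\Sigma(J))$ has rank $d$, also $\sigma_{d+1}(J)\le\|\Sigma(J)\|$. Finally, by (2.6), $J$ is obtained from $\operatorname{diag}(J_{WB},\Sigma(J))$ by multiplication with block triangular matrices that are bounded and have bounded inverses. Hence
$$C\sigma_{d+1}(J)\ge\min\{\sigma_d(J_{WB}),\|\Sigma(J)\|\},$$
which gives the remaining inequality. □

We shall use the following theorem of Gay [8]: *Broyden's method with unit steps solves a nonsingular system of $d$ linear equations in at most $2d$ steps, provided its matrices are nonsingular.*

## 3. Quasi-Newton method and its basic estimates.

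The method proceeds in cycles $j=0,1,\dots$, starting from a point $z^0$.

**QUASI-NEWTON METHOD (CYCLE $j$).**

*Step 1.* Put $z=z^j$ and $r=\|F(z)\|$. Stop if $r=0$. Otherwise form $A=D(z)$ and the sets (2.5). Obtain $W$, $B$, and $d$ by elimination with threshold $\tau=\tau(r)$ on $A_{ZN}$.

*Step 2.* Let $x^0$ be the point on the face with $x_N^0=z_N$. Put $M_0=A_{WB}$ and solve $M_0s^0=-f_W(x^0)$. If

$$\|x^0-z\|+\|s^0\|\le R(r) \tag{3.1}$$

fails, put $w=z$ and go to Step 4.

*Step 3.* For $k=0,1,\dots$, put $x_B^{k+1}=x^k_B+s^k$, leaving the other components unchanged. Stop if $F(x^{k+1})=0$. If

$$\|F(x^{k+1})\|\le\tau\|s^k\| \tag{3.2}$$

fails, go to Step 4, with $w=x^{k+1}$ if $\|F(x^{k+1})\|<r$ and $w=z$ otherwise. If (3.2) holds, put $y^k=f_W(x^{k+1})-f_W(x^k)$ and

$$M_{k+1}=M_k+\frac{(y^k-M_ks^k)s^{kT}}{s^{kT}s^k},$$

and solve $M_{k+1}s^{k+1}=-f_W(x^{k+1})$.

*Step 4 (restart).* Put $\rho=\|F(w)\|$ and $f^w(x)=f(w)+D(w)(x-w)$. Let $(z^{j+1},v)$ minimize

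$$\theta(x,v)=\|v-f^w(x)\|^2+\tau(\rho)^2\|x-w\|^2\quad\text{subject to}\quad x=P_X[x-v]. \tag{3.3}$$

Problem (3.3) has a solution, since $\theta$ is coercive and the feasible set is nonempty and closed. Its computation is discussed in section 5.

**LEMMA 3.1.** *If $w\notin S$ is near $x^*$, then Step 4 gives*

$$\|z^{j+1}-w\|+\|v-f(w)\|\le C\rho^q,\qquad\|F(z^{j+1})\|\le\rho^\nu. \tag{3.4}$$

*Proof.* By (A1), (2.2), and (2.4), if $\|x-w\|=O(\rho^q)$, then

$$\|f(x)-f^w(x)\|\le C(\rho^p+\|x-w\|^p)\|x-w\|=O(\rho^{q+c}). \tag{3.5}$$

Let $\bar x$ be a solution nearest to $w$, so that $\|\bar x-w\|\le\kappa\rho^q$. The pair $(\bar x,f(\bar x))$ is feasible in (3.3). Therefore

$$\theta(z^{j+1},v)\le C\rho^{2(q+c)}. \tag{3.6}$$

This gives $\|z^{j+1}-w\|\le C\rho^q$ and $\|v-f^w(z^{j+1})\|\le C\rho^{q+c}$, and hence the first estimate. Feasibility, the nonexpansiveness of $P_X$, and (3.5) give
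$$\|F(z^{j+1})\|\le\|v-f(z^{j+1})\|\le C\rho^{q+c}\le\rho^\nu.\qquad\square$$

The next lemma holds whether or not the subsystem was guessed correctly.

**LEMMA 3.2.** *Let $z\notin S$ be near $x^*$, and suppose that (3.1) holds. Run the recursion of Step 3 without its tests, keeping it constant once some $s^k$ vanishes. Then every $M_k$ is nonsingular, $\|x^k-z\|\le2R$, and*

$$\|f_W(x^{k+1})\|\le C\lambda\tau\|s^k\|, \tag{3.7}$$

$$\sum_{k:\ s^k\ne0}\frac{\|s^{k+1}\|^2}{\|s^k\|^2}\le\frac1{16}. \tag{3.8}$$

*The points $x^k$ converge to a limit $x^\infty$, and*

$$\tfrac23\|s^k\|\le\|x^k-x^\infty\|\le\tfrac43\|s^k\|, \tag{3.9}$$

$$\|x^{k+2d}-x^\infty\|\le(C/\tau)\|x^k-x^\infty\|^{1+p}. \tag{3.10}$$

*Proof.* We may assume $d\ge1$. Let $G_k=f'_{WB}(x^k)$, and let $P_k$ be the orthogonal projector onto the span of $s^k$. The update formula and (A1) give

$$\|M_{k+1}-G_{k+1}\|\le\|M_k-G_k\|+2H\|s^k\|^p.$$

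Moreover, $\|M_0-G_0\|\le CR^p$.

Suppose inductively that $\|s^i\|\le4^{-i}\|s^0\|$ for $i\le k$. Then $x^0,\dots,x^{k+1}$ lie within $2R$ of $z$. Summing the last inequality, we get
$$\|M_i-G_i\|+\|M_i-M_0\|\le CR^p=C\lambda\tau\qquad(i\le k+1),$$
with $C$ independent of $k$. By (2.6), $M_{k+1}$ is nonsingular and $\|M_{k+1}^{-1}\|\le C/\tau$. Since $f_W(x^{k+1})=y^k-M_ks^k$, we obtain (3.7). Hence
$$\|s^{k+1}\|\le C\lambda\|s^k\|\le\tfrac14\|s^k\|,$$
which completes the induction. Convergence, (3.9), and $f_W(x^\infty)=0$ follow.

Put
$$G=f'_{WB}(x^\infty),\quad h=H\|G^{-1}\|,\quad e^k=(x^k-x^\infty)_B,\quad E_k=G^{-1}M_k-I.$$
The preceding bounds give $h\le C/\tau$, $\|E_k\|\le C\lambda\le\frac14$, and $\|e^{k+1}\|\le\min\{\|e^k\|,\|s^k\|\}$. For $s^k\neq0$,

$$E_{k+1}=E_k(I-P_k)+\Delta_k,\qquad\Delta_k=\frac{G^{-1}(y^k-Gs^k)s^{kT}}{s^{kT}s^k}, \tag{3.11}$$

where $\|\Delta_k\|\le h\|e^k\|^p\le C\lambda4^{-kp}$. Since $\Delta_k=\Delta_kP_k$ has rank at most one,

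$$\|E_{k+1}\|_F^2=\|E_k\|_F^2-\|E_kP_k\|^2+\|\Delta_k\|^2.$$

Thus $\sum_k\|E_kP_k\|^2\le C\lambda^2$. Also $s^{k+1}=(I+E_{k+1})^{-1}(E_k-\Delta_k)s^k$. So the sum in (3.8) is at most $C\lambda^2\le\frac1{16}$.

To prove (3.10) with a uniform constant, we follow Gay's comparison with a linear problem. Fix $k_0$. We may assume that $s^k\ne0$ for $k_0\le k<k_0+2d$, since otherwise $e^{k_0+2d}=0$. Apply Broyden's method to the linear equation $e=0$, starting at index $k_0$ from the point $e^{k_0}$ and the matrix $I+E_{k_0}$. Mark its quantities with tildes, and keep them constant after termination. Then

$$(I+\tilde E_k)\tilde s^k=-\tilde e^k,\qquad\tilde E_{k+1}=\tilde E_k(I-\tilde P_k).$$

Hence $\|\tilde E_k\|\le\frac14$, and Gay's theorem gives $\tilde e^{k_0+2d}=0$.

Let
$$\omega=h\|e^{k_0}\|^{1+p},\qquad \alpha_k=\|e^k-\tilde e^k\|+\|E_k-\tilde E_k\|\,\|e^k\|.$$
We have $(I+E_k)s^k=-e^k-\xi^k$ with $\|\xi^k\|\le\omega$. Therefore

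$$(I+\tilde E_k)(s^k-\tilde s^k)=-(e^k-\tilde e^k)-\xi^k-(E_k-\tilde E_k)s^k,$$

and (3.9) gives $\|s^k-\tilde s^k\|\le2(\alpha_k+\omega)$. Furthermore, $\|P_k-\tilde P_k\|\le\|s^k-\tilde s^k\|/\|s^k\|$, also when $\tilde s^k=0$. By (3.11),

$$\|E_{k+1}-\tilde E_{k+1}\|\,\|e^{k+1}\|\le\|E_k-\tilde E_k\|\,\|e^k\|+\tfrac14\|s^k-\tilde s^k\|+\omega.$$

It follows that $\alpha_{k+1}\le4(\alpha_k+\omega)$. Since $\alpha_{k_0}=0$, we conclude that $\|e^{k_0+2d}\|\le\alpha_{k_0+2d}\le C\omega$. □

## 4. Convergence of the quasi-Newton method.

An index $j$ now marks the quantities of cycle $j$. We first construct the limit of a run, allowing for the moment infinitely many restarts. We then use this limit to count them.

**LEMMA 4.1.** *If $\|z^0-x^*\|$ is small enough, the method is well defined, and all $z^j$ and $w^j$ are near $x^*$. There is $\hat x\in S$ such that, whenever the quantities are defined,*

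$$r_{j+1}\le\rho_j^\nu\le r_j^\nu,\qquad\|z^j-\hat x\|\le4R_j,\qquad\|w^j-\hat x\|\le\rho_j^a, \tag{4.1}$$

$$Z_{j+1}\subseteq Z_j,\qquad N_{j+1}\supseteq N_j. \tag{4.2}$$

*If the method stops, it stops at $\hat x$. If a cycle is infinite, its points $x^k$ converge to $\hat x$.*

*Proof.* As long as the points are near $x^*$, Lemmas 3.1 and 3.2 give

$$\|w^j-z^j\|\le2R_j,\qquad\|z^{j+1}-w^j\|\le C\rho_j^q\le R_j,\qquad r_{j+1}\le\rho_j^\nu\le r_j^\nu.$$

In particular, $R_{j+1}\le R_j/4$, where we put $R(0)=0$. By induction, all $z^j$ and $w^j$ lie within $4R_0$ of $z^0$. They are therefore near $x^*$ when $\|z^0-x^*\|$ is small enough.

There are three possibilities. If the method stops, let $\hat x$ be its last point. If a cycle is infinite, let $\hat x=x^\infty$, which is a solution by (3.2). If there are infinitely many cycles, let $\hat x=\lim z^j$, which is a solution because $r_j\to0$. In each case, summation gives $\|z^j-\hat x\|\le4R_j$. Consequently,

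$$\|w^j-\hat x\|\le C\rho_j^q+4R(\rho_j^\nu)=C\rho_j^q+\frac{4\rho_j^a}{\nu|\ln\rho_j|}\le\rho_j^a.$$

Finally, (4.2) follows from $\|z^{j+1}-z^j\|\le3R_j$ and $\tau_{j+1}+CR_j\le\tau_j$. □

Define $J_j=f'_{Z_jN_j}(\hat x)$. By (2.4) and (4.1), this matrix is within $C\lambda_j\tau_j$ of the matrix eliminated in Step 1. So Lemma 2.2 applies to it. Let $\gamma_j$ be the largest of the numbers

$$|\hat x_i-l_i|\ \ (i\in L_j),\qquad|\hat x_i-u_i|\ \ (i\in U_j),\qquad|f_i(\hat x)|\ \ (i\in Z_j). \tag{4.3}$$

By (4.1), $\gamma_j\le\tau_j+CR_j\le2\tau_j$.

The following lemma says that a restart has one of two causes. Either a nonzero number in (4.3), or a nonzero singular value of $J_j$, was treated as zero. In both cases the neglected number is at least a fixed power of the residual.

**LEMMA 4.2.** *In the setting of Lemma 4.1, if cycle $j$ ends with a restart, then*

$$\gamma_j\ge\rho_j^2 \tag{4.4}$$

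*or*

$$\sigma_{d_j+1}(J_j)\ge\rho_j^{1-a}/C. \tag{4.5}$$

*Proof.* Drop the index $j$, and suppose that $\gamma<\rho^2$. For $x\in\Omega$ on the face, put $e=x-\hat x$. The entries of $e_{L\cup U}$ and $f_Z(\hat x)$ are bounded by $\gamma$. Hence

$$f_Z(x)=Je_N+\eta,\qquad\|\eta\|\le C(\rho^2+\|e\|^{1+p}). \tag{4.6}$$

Suppose first that (3.1) failed. Then $w=z$ and $\rho=r$, so $\|z-\hat x\|\le r^a$. For $x=x^0$ this gives $\|e\|\le Cr^a$ and $\|x^0-z\|\le Cr^a$. By (4.6) and $\|J-A_{ZN}\|\le C\lambda\tau$,

$$f_W(x^0)=A_{WB}e_B+A_{WT}e_T+\eta',\qquad\|\eta'\|\le C\tau r^a.$$

Now (2.6) yields $\|s^0\|\le Cr^a$. Since $r^a=o(R)$, (3.1) holds, a contradiction.

Thus (3.2) failed at some $x=x^{k+1}$. Put $\varphi=\|F(x)\|$. Then $\varphi\ge\rho$ and $\varphi>\tau\|s^k\|$, so (3.7) gives $\|f_W(x)\|\le C\lambda\varphi$. Eliminating $e_B$ from (4.6), we find

$$f_V(x)=J_{VB}J_{WB}^{-1}\big(f_W(x)-\eta_W\big)+\Sigma(J)e_T+\eta_V.$$

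Lemma 2.1 and (2.6) therefore give
$$\varphi\le C\big(\lambda\varphi+\rho^2+\|\Sigma(J)\|\,\|e\|+\|e\|^{1+p}\big).$$
The first two terms on the right can be absorbed in the left side. This leaves

$$\varphi\le C\big(\|\Sigma(J)\|\,\|e\|+\|e\|^{1+p}\big). \tag{4.7}$$

We have $\|e\|\le6R$ and $\|\Sigma(J)\|\le C\tau$. By (2.3), $\varphi\le Cr/|\ln r|<r$. Hence Step 3 chose $w=x$. So $\varphi=\rho$, and (4.1) improves the bound on $e$ to $\|e\|\le\rho^a$. Now (4.7) gives

$$\rho\le C\big(\|\Sigma(J)\|\rho^a+\rho^\nu\big).$$

Since $\nu>1$, we get $\|\Sigma(J)\|\ge\rho^{1-a}/C$. Then (4.5) follows from (2.7). □

**THEOREM 4.1.** *Suppose that (A1) and (A2) hold at a solution $x^*$ of (1.1), and let*
$$m=2+\lfloor\ln(3/c)/\ln\nu\rfloor.$$
*There is $\varepsilon>0$ such that the method is well defined and has the following properties whenever $\|z^0-x^*\|\le\varepsilon$.*

(i) *There are at most $n+m|\beta|$ restarts. If $x^*$ is an isolated solution, there are none.*

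(ii) *Either the method stops at a solution, or its last cycle is infinite and $\{x^k\}$ converges $Q$-superlinearly to some $\hat x\in S$. In the latter case, for $k\ge1$,*

$$\|x^k-\hat x\|\le(16k)^{-k/2},\qquad\|x^{k+2d}-\hat x\|\le(C/\tau)\|x^k-\hat x\|^{1+p}, \tag{4.8}$$

*where $d$ and $\tau$ belong to the last cycle. The $R$-order is at least $(1+p)^{1/(2d)}$, and $d$ is at most the number of indices with $l_i<\hat x_i<u_i$.*

(iii) *For $0<t\le1/16$, a point with $\|F(x)\|\le t$ is found within $C_{p,q}\,n^2\ln\ln(1/t)$ evaluations of $f$, where $C_{p,q}$ depends only on $p$ and $q$.*

*Proof.* (i) We first count the restarts that satisfy (4.4). For small $\varepsilon$, an index $i\notin\beta$ contributes only zeros to (4.3). Indeed, if $l_i<x_i^*<u_i$, then $i\in N_j$ and $f_i(\hat x)=0$. If $f_i(x^*)\ne0$, then $i\notin Z_j$ and $\hat x_i=x_i^*$, which is the only bound within $\tau_j$ of $z_i^j$.

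For $i\in\beta$, at most one of $|\hat x_i-x_i^*|$ and $|f_i(\hat x)|$ is nonzero, since $\hat x$ is a solution near $x^*$. Call their maximum $\delta_i$. Thus every nonzero $\gamma_j$ equals $\delta_i$ for some $i\in\beta$.

Suppose that cycles $j<j'$ both satisfy (4.4), with $\gamma_j=\gamma_{j'}=\delta_i$. By (4.1),

$$r_{j+1}^2\le\rho_j^2\le\delta_i\le2r_{j'}^c\le2r_{j+1}^{\,c\nu^{j'-j-1}}.$$

As $0<r_{j+1}<1/2$, this forces $c\nu^{j'-j-1}<3$. Each $i\in\beta$ therefore accounts for at most $m$ restarts.

To count the restarts that satisfy (4.5), consider
$$\pi_j=|Z_j|-d_j\in\{0,\dots,n\},$$
the number of equations discarded in cycle $j$. Suppose that cycle $j+1$ is carried out. Put $i=d_j+1$ if (4.5) holds, and $i=d_j$ otherwise. We have
$$\tau_{j+1}\le\min\{\tau_j^\nu,\rho_j^c\},\qquad c>1-a.$$
Hence (2.7) and (4.5) give, for small $\varepsilon$,

$$\sigma_i(J_j)>C\tau_{j+1}\ge\sigma_{d_{j+1}+1}(J_{j+1}).$$

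By (4.2), $J_{j+1}$ arises from $J_j$ by deleting $b=|Z_j|-|Z_{j+1}|$ rows and adding columns. If $i>b$, interlacing of singular values gives $\sigma_{i-b}(J_{j+1})\ge\sigma_i(J_j)$. Therefore $d_{j+1}\ge i-b$, an inequality that is trivial if $i\le b$.

Thus $\pi_{j+1}\le\pi_j$, with strict inequality when (4.5) holds. Since (4.5) also requires $\pi_j\ge1$, it holds at most $n$ times. Lemma 4.2 now gives the bound $n+m|\beta|$.

If $x^*$ is isolated, then $\hat x=x^*$ for small $\varepsilon$. All $\delta_i$ vanish, so (4.4) is impossible. Each $J_j$ is one of the finitely many submatrices of $f'(x^*)$, and their nonzero singular values have a positive lower bound. For small $\varepsilon$, this bound exceeds $C\tau_0\ge\sigma_{d_j+1}(J_j)$. So (4.5) is impossible too.

(ii) If the method does not stop, then by (i) its last cycle is infinite, and all its steps are nonzero by (3.2). Now (3.8) and (3.9) give $Q$-superlinear convergence. By (3.8) and the arithmetic–geometric mean inequality, $\|s^k\|\le(16k)^{-k/2}\|s^0\|$. This proves the first bound in (4.8), and the second is (3.10).

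Put $\vartheta_k=(C/\tau)\|x^k-x^\infty\|^p$, with $C$ from (3.10). Then $\vartheta_0\le\frac12$ by (2.3), and $\vartheta_{k+2d}\le\vartheta_k^{1+p}$. Hence

$$\|x^{2d(i+1)}-x^\infty\|\le2^{-(1+p)^i},\qquad i=0,1,\dots. \tag{4.9}$$

Since the errors are nonincreasing, this gives the $R$-order. Finally, $d\le|N|$, and $l_i<\hat x_i<u_i$ for $i\in N$ because $4R<\tau$.

(iii) Estimate (4.9) holds for the recursion of Lemma 3.2 in every cycle that reaches Step 3. By (3.2) and (3.9), after $O(n\ln\ln(1/t))$ steps such a cycle has either ended or produced a residual at most $t$. The implied constant depends only on $p$. The other steps of a cycle use at most $2n+2$ evaluations, and there are at most $1+(m+1)n$ cycles. □

**COROLLARY 4.1.** *Suppose that $f'$ is Lipschitz continuous near a solution $x^*$ and that all matrices in $\partial_bF(x^*)$ are nonsingular. From every sufficiently close starting point, the method with $p=1$ never restarts. It either stops at $x^*$ or converges to $x^*$ both $Q$-superlinearly and $2d$-step quadratically.*

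*Proof.* By [20, Lemma 2.2 and (4.5)], $\|x-x^*\|\le C\|F(x)\|$ near $x^*$. Thus $x^*$ is isolated and (A2) holds with $q=1$. □

These are the hypotheses that Sun and Han place on the problem. Under them, the present method also forms just one starting matrix and solves one linear equation per step. Its starting matrix is a difference Jacobian, whereas they allow any matrix close to $f'(x^*)$.

## 5. Implementation and globalization.

In [20, Theorem 5.1], the cost of a step grows with the number of indices that switch branches. Here the index sets are constant during a cycle, and that dependence disappears.

**THEOREM 5.1.** *Under the assumptions of Theorem 4.1, with $\varepsilon$ small enough, the following statements hold.*

(i) *Steps 1 and 2 require $O(n^3)$ operations. Each pass through Step 3 requires one evaluation of $f$ and $O(d^2+n)$ operations.*

(ii) *Problem (3.3) can be solved by means of at most $3^{|\beta|}$ positive definite linear equations of order at most $n$.*

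(iii) *If $f$ is monotone on $\Omega$, Theorem 4.1 remains true when $z^{j+1}$ is instead taken to be the solution of the strongly monotone affine problem*

$$x=P_X\big[x-f^w(x)-\tau(\rho)(x-w)\big]. \tag{5.1}$$

*Proof.* (i) The QR factorization of $M_k$ can be updated after a rank-one change in $O(d^2)$ operations [9]. The other counts are immediate.

(ii) Form the sets (2.5) at $w$. By (3.4), a minimizer has $v_i=0$ and $l_i<x_i<u_i$ for $i\in N$. For $i\notin Z$, its component $v_i$ has the sign of $f_i(w)$, and $x_i$ is at the corresponding bound.

The remaining indices lie in $(L\cup U)\cap Z\subseteq\beta$. For each of them there are three cases:

- $x_i$ is at the nearby bound and $v_i\ne0$;
- $x_i$ is at that bound and $v_i=0$;
- $x_i$ is strictly between its bounds and $v_i=0$.

The equalities in each combination of cases define an affine space of dimension at most $n$. A minimizer of (3.3) minimizes the strictly convex quadratic $\theta$ on its own affine space locally, and hence globally. So it suffices to minimize $\theta$ on each of these spaces and keep the best feasible result.

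(iii) Write $\tau=\tau(\rho)$ and $\Phi(x)=f^w(x)+\tau(x-w)$. Since $f'(w)$ is positive semidefinite, (2.4) shows that $\Phi$ is strongly monotone with modulus $\tau/2$. Let $\bar x$ be a solution nearest to $w$. Adding the variational inequalities for $z^{j+1}$ and $\bar x$, and using (3.5), gives

$$\tfrac\tau2\|z^{j+1}-\bar x\|\le\|\Phi(\bar x)-f(\bar x)\|\le C\rho^{q+c}.$$

Hence $\|z^{j+1}-w\|\le C\rho^q$. The pair $(z^{j+1},\Phi(z^{j+1}))$ is feasible in (3.3) and satisfies (3.6). These are the only properties of the minimizer used in Lemma 3.1. □

Inequality (3.8) can be checked during the computation, and it certifies superlinear convergence. This allows the method to be attached to any convergent method.

**THEOREM 5.2.** *Let $f$ be continuous, and let $\{\zeta^t\}$ converge to a solution at which (A1) and (A2) hold. For $t=1,2,\dots$, run the method of section 3 from $\zeta^t$. Abandon the run and pass to $t+1$ as soon as one of the following occurs: some $r_j\ge1$; some $M_k$ is singular; more than $t$ restarts have been made; or a partial sum in (3.8) exceeds $1/16$.*

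*Then only finitely many runs are abandoned. The last run stops at a solution or converges $Q$-superlinearly to a solution.*

*Proof.* By Theorem 4.1 and Lemma 3.2, the run from $\zeta^t$ is not abandoned when $t$ is large. A run that is never abandoned and does not stop has an infinite cycle satisfying (3.8). Its step ratios are at most $1/4$ and tend to zero. So its points converge, satisfy (3.9), and converge $Q$-superlinearly. The limit is a solution by (3.2). □

If $f$ is monotone and Lipschitz continuous and $S\ne\emptyset$, the extragradient method with a sufficiently small fixed step converges to a solution from every point of $X$ [12]. If, in addition, (A1) and (A2) hold at every solution, Theorem 5.2 gives a derivative-free method that is globally and $Q$-superlinearly convergent.

## 6. KKT systems and related problems.

The KKT system of a variational inequality has the form (1.1) in the primal and dual variables [20, section 6]. Theorem 4.1 applies whenever that equation satisfies (A1) and (A2). The multipliers need not be unique. For polyhedral constraints, it is enough to assume the error bound in the original variables.

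**COROLLARY 6.1.** *Let $X=\{x\mid Qx\le b\}$, where $Q$ has $n_1$ rows. Suppose that (1.1), with this $X$, satisfies (A1) and (A2) at $x^*$, and let $\mu^*$ be any multiplier for $x^*$. Then the problem on the box $R^n\times R_+^{n_1}$ with mapping*

$$\tilde f(x,\mu)=\big(f(x)+Q^T\mu,\ b-Qx\big)$$

*satisfies (A1) and (A2) at $(x^*,\mu^*)$ with the same exponents. Hence Theorem 4.1 applies to it.*

*Proof.* Only (A2) needs proof. Let
$$\Psi(x,v,\mu)=\big(v+Q^T\mu,\ \min(\mu,b-Qx)\big).$$
The residual of the box problem is $r=\|\Psi(x,f(x),\mu)\|$. By Robinson's theorem [19], the distance to the zero set of a piecewise affine map is at most a constant times the residual, when the residual is small. So, for $(x,\mu)$ near $(x^*,\mu^*)$, there is a zero $(x',v',\mu')$ of $\Psi$ within $Cr$ of $(x,f(x),\mu)$.

Since $x'=P_X[x'-v']$, we have $\|F(x)\|\le Cr$. Thus some $\bar x\in S$ satisfies
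$$\|\bar x-x\|+\|f(\bar x)-v'\|\le Cr^q.$$

Let $I\subseteq I^*$ be the active sets at $\bar x$ and $x^*$. The vector $\mu'$ vanishes outside $I^*$. For each of the finitely many sets $I$ that can occur, fix $\xi_I$ with
$$Q_i\xi_I=0\quad(i\in I),\qquad Q_i\xi_I\le-1\quad(i\in I^*\setminus I).$$
A multiple of $\bar x-x^*$, for one such $\bar x$, will do. Then $f(\bar x)^T\xi_I=0$, and

$$\sum_{i\notin I}\mu_i'\le-\mu'^TQ\xi_I=(v'-f(\bar x))^T\xi_I\le Cr^q.$$

So $\mu'$ violates the consistent system
$$\bar\mu\ge0,\qquad\bar\mu_i=0\ \ (i\notin I),\qquad Q^T\bar\mu=-f(\bar x)$$
by at most $Cr^q$. By Hoffman's bound [11], whose constant depends only on the coefficient matrix, this system has a solution $\bar\mu$ within $Cr^q$ of $\mu'$. The pair $(\bar x,\bar\mu)$ solves the box problem. □

**COROLLARY 6.2.** *Suppose that $f$ and $g$ are continuous and satisfy (A1), and that $\min(f(x),g(x))=0$ satisfies (A2), at a solution $x^*$. Then Theorem 4.1 applies at $(x^*,g(x^*))$ to the problem on $R^n\times R^n_+$ with mapping $(x,\xi)\mapsto(g(x)-\xi,\ f(x))$.*

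*Proof.* If this problem has residual $r$ at $(x,\xi)$, then $\|\min(f(x),g(x))\|\le2r$. Some solution $\bar x$ is within $Cr^q$ of $x$. Then $(\bar x,g(\bar x))$ solves the box problem and is within $Cr^q$ of $(x,\xi)$. □

This weakens the nonsingularity hypothesis of [20, Corollary 4.2] in the same way.

## 7. Examples.

We first give a polynomial problem for which (A2) holds but no Lipschitzian error bound does.

*Problem 1.* Let $X=R\times R_+$, $f(t,y)=(ty,\ t^2-y)$, and $x^*=0$. Then

$$F(t,y)=\big(ty,\ \min(y,t^2-y)\big),\qquad S=\{(t,y)\mid y=0\}.$$

If $y\le t^2/2$, then $|F_2|=|y|$. If $y\ge2t^2$, then $|F_2|\ge y/2$. In the remaining region, $|F_1|\ge y^{3/2}/\sqrt2$. Thus (A2) holds with $p=1$ and $q=2/3$, and Theorem 4.1 applies.

On the curve $y=t^2$ we have $\|F\|=y^{3/2}$, so no larger $q$ is possible. The origin is nonisolated and degenerate, and $f'(0)$ is not positive semidefinite. The hypotheses of [7, 13, 20] all fail there.

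The generalized Newton method of [20, (3.2)] is only linearly convergent on this problem, even with exact derivatives. From a point with $t\ne0$ and $y=\alpha t^2$, $\alpha>1/2$, one step gives

$$t_+=\frac{\alpha+1}{\alpha+2}\,t,\qquad\alpha_+=1-\frac1{(\alpha+1)^2}.$$

The interval $3/5\le\alpha\le1$ is invariant, and on it $8/13\le t_+/t\le2/3$.

Next we show that the inequality $q>1/(1+p)$ must be strict. The proof is a resisting-oracle construction in the manner of [18]. By a *deterministic method* we mean any rule that chooses the next point from the previous points and the values and derivatives of $f$ at them. A method that stops is regarded as repeating its last point.

**THEOREM 7.1.** *Let $0<p\le1$ and $X=R$. For every deterministic method there is a nondecreasing $f$, with a unique zero $x^*$, that satisfies (A1) and the error bound with $q=1/(1+p)$, and for which*

$$\liminf_{k\to\infty}|x^k-x^*|^{1/k}>0$$

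*from starting points arbitrarily close to $x^*$.*

*Proof.* Let $\chi\in C^\infty(R)$ be odd and nondecreasing, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. For $t\ge1$, put

$$h_t=8^{-t},\qquad b_1=0,\qquad b_{t+1}=b_t\pm\tfrac38h_t,\qquad I_t=[b_t-h_t,\ b_t+h_t].$$

The signs will be chosen below. Each $I_{t+1}$ lies in the middle half of $I_t$. Let $x^*$ be the common point of these intervals, and define

$$f(x)=\sum_{t\ge1}h_t^{1+p}\chi\big((x-b_t)/h_t\big).$$

The derivatives of the terms have a common $p$-Hölder constant and are nonzero on disjoint sets. So (A1) holds. Also $f(x^*)=0$, and $f$ has no zero outside $I_1$. For $x\in I_t\setminus I_{t+1}$, all nonzero terms have the sign of $x-x^*$. Hence

$$|f(x)|\ge h_{t+1}^{1+p}\ge\big(|x-x^*|/16\big)^{1+p},$$

which is the error bound.

Outside $I_{t+1}$, the function $f$ is determined by $b_1,\dots,b_{t+1}$. We choose the signs against countably many runs at once. Write $t=2^i(2k+1)$ with $i,k\ge0$. At stage $t$, consider the $k$th point $x^{i,k}$ of run $i$. If $k=0$, start this run at $b_t$. If $k>0$, the earlier points of the run lie outside $I_t$ by the earlier choices, so $x^{i,k}$ is already determined.

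Choose the sign in $b_{t+1}$ so that $\operatorname{dist}(x^{i,k},I_{t+1})\ge h_t/4$. Then

$$|x^{i,0}-x^*|\le8^{-2^i},\qquad|x^{i,k}-x^*|\ge\tfrac14\,8^{-2^i(2k+1)}.\qquad\square$$

All results above assume exact arithmetic, and no numerical experiments are reported. Because $\lambda(r)$ decreases only logarithmically, the radius $\varepsilon$ supplied by the proof can be very small. We do not know whether the enumeration in Step 4 can be avoided for general nonmonotone problems, or whether Theorem 4.1 extends to nonpolyhedral sets such as the semidefinite cone.
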